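# A parallel complexity dichotomy for mixed Schatten norms of completely positive maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix rational exponents $1<q\le p<\infty$. We ask how fast polynomially many bits of the $S_p\to S_q$ norm of a completely positive map can be computed in parallel. The problem is in NC if $q\le 2\le p$. For every other pair it is P-hard, even for positively improving maps. For nonnegative matrices, in contrast, it is in NC whenever $q<p$. In the hard range we also prove an unconditional bound: an arithmetic circuit that computes $L$ bits of the norm for maps of dimension $O(L)$ needs depth $\Omega(L)$, and depth $\Omega(\sqrt L)$ if sign tests are allowed. The lower bounds come from maps whose power iteration evaluates a given Boolean circuit.

## 1 Introduction

The $p\to q$ norm of a real matrix $A$ is
$$\|A\|_{p\to q}=\max_{x\ne0}\frac{\|Ax\|_q}{\|x\|_p}.$$
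For nonnegative $A$ and $q\le p$, it can be computed by Boyd's nonlinear power method [4], analysed further in [2, 7]. Faster sequential algorithms are given in [13, 14]. When $q<p$, each power step shrinks Hilbert's projective metric by the factor $(q-1)/(p-1)$, whatever the matrix.

ShahverdiKondori and Chan [16] carried the power method over to completely positive maps $\Phi$ and the norm
$$\|\Phi\|_{S_p\to S_q}=\max_{X=X^\dagger\ne0}\frac{\|\Phi(X)\|_{S_q}}{\|X\|_{S_p}}.$$
Their main theorem assumes that the iteration is a contraction, and their Corollary 3.1 asserts the same contraction factor as for matrices. The argument for that factor is valid when $q\le2\le p$, where the two matrix powers in the iteration are operator monotone. As far as we know, the later analysis of the iteration in [10] is confined to this range too. Convex optimization, however, needs no such restriction, and gives the best result we know of.

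**Theorem 1.1** (Kochanowski, Fawzi and Rouzé [10]). *For $q\le p$, the $S_p\to S_q$ norm of a completely positive map can be approximated in polynomial time.*

One might therefore expect the condition $q\le2\le p$ to be an artifact of one proof. We show that it is a boundary in the complexity of the problem. For fixed rational $1<q\le p<\infty$, with the number of required bits given in unary, we prove the following.

- If $q>2$ or $p<2$, computing the norm is P-hard, even for positively improving maps. In dimension $O(L)$, computing $L$ bits needs arithmetic depth $\Omega(L)$, or $\Omega(\sqrt L)$ with sign tests (Theorem 3.1).
- If $q\le2\le p$, the problem is in NC. So is the problem for nonnegative matrices, for all $q<p$. In both cases, when $q<p$, arithmetic depth $(\log L)^{O(1)}$ suffices for entries of size $2^{O(L)}$ (Theorem 3.2).
- If $q>2$, the power iteration in dimension $O(L)$ can expand Hilbert's metric exponentially for $L$ steps (Corollary 3.1). So the factor asserted in [16] fails for every such pair.

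Thus, for $q<p$ outside the operator monotone range, completely positive maps need superpolynomially more arithmetic depth than matrices, by any method. The lower bounds for the norm concern exponentially small errors, and the hard maps have exponentially small entries. Our algorithms handle that same accuracy and those same entry sizes. We claim no hardness for the norm at inverse polynomial accuracy.

The key observation concerns a nearly singular $2\times2$ matrix $B\succeq0$. For $q>2$, the small diagonal entry of $B^{q-1}$ is governed by the square of the off-diagonal entry of $B$. That entry can be a linear form with coefficients of both signs, so the iteration can subtract.

The other techniques have precedents. Geometrically decreasing weights encode circuits in the P-hardness proofs for maximum flow [8] and positive linear programming [19]. Depth bounds from one-parameter families follow Mulmuley [12], and iterated zigzag functions are used by Telgarsky [17]. Our algorithm is the contraction argument of [7, 16] followed by Newton's method.

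## 2 $H^n_+$ cone and parallel computation preliminaries

Let $H^n$, $H^n_+$ and $H^n_{++}$ denote the Hermitian, positive semidefinite and positive definite $n\times n$ matrices. Write $\|X\|_{S_p}=(\operatorname{tr}|X|^p)^{1/p}$ and $p^*=p/(p-1)$. Throughout, $1<q\le p<\infty$ are fixed rationals, and constants may depend on them.

**Definition 2.1.** A map $\Phi:\mathbb C^{n\times n}\to\mathbb C^{m\times m}$ is *completely positive* if it has the form $\Phi(X)=\sum_iV_iXV_i^\dagger$. Its adjoint is $\Phi^*(Y)=\sum_iV_i^\dagger YV_i$. It is *positively improving* if $\Phi(X)\succ0$ for every nonzero $X\succeq0$.

The last condition says that $\operatorname{tr}(Y\Phi(X))>0$ for all nonzero $X,Y\succeq0$, so it passes to $\Phi^*$. We abbreviate $\|\Phi\|=\|\Phi\|_{S_p\to S_q}$ and put
$$f_\Phi(X)=\frac{\|\Phi(X)\|_{S_q}}{\|X\|_{S_p}},\qquad T_\Phi(X)=\Big(\Phi^*\big(\Phi(X)^{q-1}\big)\Big)^{1/(p-1)},\qquad\theta=\frac{q-1}{p-1}.$$
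The power step of [16] is $S_\Phi(X)=T_\Phi(X)/\|T_\Phi(X)\|_{S_p}$. Hilbert's metric on $H^n_{++}$ is
$$d(X,Y)=\min\{\ln(\beta/\alpha):\alpha>0,\ \alpha Y\preceq X\preceq\beta Y\}.$$
The Lipschitz constant of a map $S$ in this metric is denoted by $\kappa(S)$.

**Lemma 2.1.** *Let $\Phi$ be completely positive.*

1. *$\|\Phi\|=\|\Phi^*\|_{S_{q^*}\to S_{p^*}}$, and $f_\Phi$ has a maximizer in $H^n_+$.*
2. *The function $g(R)=\operatorname{tr}\big(\Phi(R^{1/p})^q\big)$ is concave on $H^n_+$.*
3. *If $\Phi$ is positively improving, $X\succ0$, and $T_\Phi(X)$ is a multiple of $X$, then $f_\Phi(X)=\|\Phi\|$.*

*Proof.* Both norms in (1) equal the maximum of $\operatorname{tr}(Y\Phi(X))$ over Hermitian $X,Y$ with $\|X\|_{S_p}=\|Y\|_{S_{q^*}}=1$. Splitting $X$ and $Y$ into positive and negative parts gives $\operatorname{tr}(Y\Phi(X))\le\operatorname{tr}(|Y|\Phi(|X|))$. This proves (1).

By [5, Theorem 1.1], the function $R\mapsto\operatorname{tr}\big((B^\dagger R^sB)^{r/s}\big)$ is concave for $0<s\le r\le1$. Write $\Phi(X)=B^\dagger(I\otimes X)B$, padding with zeros to make $B$ square. Taking $s=1/p$ and $r=q/p$ gives (2).

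The hypothesis of (3) says that the gradients of $\operatorname{tr}(\Phi(X)^q)$ and $\operatorname{tr}X^p$ are parallel. Since $X\mapsto X^p$ is a diffeomorphism of $H^n_{++}$, the matrix $X^p$ is a critical point of $g$ among matrices of the same trace. By (2) it maximizes $g$ there, and (1) finishes the proof. ∎

**Lemma 2.2.** *Let $q\le2\le p$, let $\Phi$ be positively improving, and write $T=T_\Phi$. If $X\succ0$ and $-X\preceq H\preceq X$, then*
$$\pm DT(X)[H]\preceq\theta\,T(X),\qquad 0\preceq-D^2T(X)[H,H]\preceq4\,T(X).$$

*Proof.* For $0<a<1$, put $c_a=\sin(\pi a)/\pi$ and $R_s=(sI+Y)^{-1}$. Then
$$P(Y):=Y^a=c_a\int_0^\infty(I-sR_s)s^{a-1}\,ds.\tag{1}$$
Differentiating gives
$$DP[H]=c_a\int_0^\infty R_sHR_s\,s^a\,ds,\qquad D^2P[H,H]=-2c_a\int_0^\infty R_sHR_sHR_s\,s^a\,ds.$$
The map $DP$ is positive, and $DP[Y]=aY^a$. If $\pm H\preceq Y$, then $0\preceq HR_sH\preceq HY^{-1}H\preceq Y$. Hence
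$$\pm DP[H]\preceq aY^a,\qquad0\preceq-D^2P[H,H]\preceq2aY^a.$$
These bounds also hold for $a=1$.

Now let $a=q-1$, $a'=1/(p-1)$ and $Z=\Phi^*(\Phi(X)^a)$. The derivatives of $Z$ in direction $H$ satisfy $\pm\dot Z\preceq aZ$ and $0\preceq-\ddot Z\preceq2aZ$. The chain rule for $T=Z^{a'}$ gives $\pm\dot T\preceq aa'T$ and $0\preceq-\ddot T\preceq(2a^2a'+2aa')T\preceq4T$. ∎

**Definition 2.2.** An input of the problem $\mathrm{Norm}_{p,q}$ consists of the matrix of a completely positive linear map $\Phi$, with rational real and imaginary parts, and an integer $b$ in unary. The output is a rational number within $2^{-b}$ of $\|\Phi\|$.

The class NC consists of the problems solved by uniform Boolean circuits of polynomial size and polylogarithmic depth. A P-hard problem is not in NC unless $\mathrm{NC}=\mathrm P$. Evaluating a circuit of NAND gates is P-complete under logarithmic space reductions [9].

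**Definition 2.3.** An *arithmetic circuit* has real inputs, arbitrary real constants, and two-input gates $+,-,\times,\div$. It must not divide by zero on the inputs considered. A circuit *with sign tests* may also use gates $x\mapsto\operatorname{sign}x$.

Sign tests provide branching. Characteristic polynomials and inverses of matrices can be computed with polynomial size and polylogarithmic depth, both by arithmetic circuits [6] and, for rational matrices, in NC [3].

Given a parameter $L\ge2$, call a computation *fast* if it has size $L^{O(1)}$ and depth $(\log L)^{O(1)}$ in both models. This means arithmetic circuits without sign tests, and uniform Boolean circuits on rational inputs of length $L^{O(1)}$. Call a matrix $Y$ *moderate* if its order is at most $L$ and $2^{-O(L)}I\preceq Y\preceq2^{O(L)}I$.

**Lemma 2.3.** *For fixed rational $a>0$ and fixed $C$, the power $Y^a$ of a moderate matrix can be computed fast to within $2^{-CL}$.*

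*Proof.* We may assume $0<a<1$. By (1),
$$y^a=c_a\int_{\mathbb R}w(s)\,ds,\qquad w(s)=\frac{e^{as}y}{e^s+y}.$$
In the strip $|\operatorname{Im}s|<\pi/2$, the function $w$ is analytic and
$$|w(s)|\le\min\big(e^{a\operatorname{Re}s},\ ye^{(a-1)\operatorname{Re}s}\big).$$
We use [18, Theorem 5.1]. If a function is analytic in this strip, tends to zero uniformly, and has $L^1$ norm at most $\Lambda$ on each horizontal line, then the trapezoidal rule with step $\tau$ has error at most $2\Lambda/(e^{\pi^2/\tau}-1)$.

For every eigenvalue $y$ of $Y$ we have $\Lambda=2^{O(L)}$. So it suffices to take $\tau=1/(C'L)$ and the nodes with $|s|\le C'L$, for a large constant $C'$. This approximates $Y^a$ by a combination of $O(L^2)$ matrices $Y(e^sI+Y)^{-1}$, which are computed in parallel. In the Boolean model, the scalar constants are obtained to $O(L)$ bits from power series [15]. ∎

**Lemma 2.4.** *Let the inputs of a depth $D$ circuit with sign tests be affine functions of $t\in[1,2]$. Suppose that its output is alternately positive and negative at $k+1$ increasing points. Then $k\le2^{(D+2)^2/2}$. If there are no sign tests, then $k\le2^D$.*

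*Proof.* We claim that, for a gate of depth at most $j$, the segment splits into at most $2^{j(j+1)/2}$ open intervals and their endpoints, with the following property. On each interval the gate is a quotient of polynomials of degree at most $2^j$, and the denominator does not vanish.

This follows by induction on $j$. An arithmetic gate at most doubles the degree and the number of intervals. A sign gate cuts each interval at no more than $2^{j-1}$ points. In either case the number of intervals grows by a factor of at most $2^j$.

Append a sign gate to the output. The result is constant on each of $J\le2^{(D+1)(D+2)/2}$ open intervals, so $k\le2J\le2^{(D+2)^2/2}$. Without sign tests, the output is a single quotient on $[1,2]$, and its numerator has at least $k$ zeros. ∎

## 3 Dichotomy theorem for $\|\Phi\|_{S_p\to S_q}$

We first construct the hard maps. In Lemmas 3.1–3.5 we assume $2<q\le p$. The first lemma shows why the exponent $2$ matters.

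**Lemma 3.1.** *Let $(a,b,e)$ range over a compact set on which $a\ge1$ and $b^2\le ae$. Put*
$$B=\begin{pmatrix}a&\eta b\\ \eta b&\eta^2e\end{pmatrix}.$$
*Then $\eta^{-2}(B^{q-1})_{22}\to a^{q-3}b^2$ uniformly as $\eta\downarrow0$.*

*Proof.* The smaller eigenvalue of $B$ lies in $[0,\eta^2e]$. The larger one is $\mu=a+O(\eta^2)$, with eigenvector $(\mu-\eta^2e,\ \eta b)$. Therefore
$$(B^{q-1})_{22}=\mu^{q-1}\frac{\eta^2b^2}{(\mu-\eta^2e)^2+\eta^2b^2}+O(\eta^{2q-2}).$$
The last term is $o(\eta^2)$ because $q>2$. ∎

**Definition 3.1.** Fix $K\ge3$ and parameters $0<\delta\le1/K$ and $0<\eta,\omega\le1/2$. For $u=(u_0,\dots,u_N)$, suppose we are given real linear forms
$$\ell_i(u)=\sum_{0\le j<i}c_{ij}u_j,\qquad\sum_j|c_{ij}|\le K\qquad(1\le i\le N).$$
Let $a_i(u)=u_0+\delta\sum_{1\le j<i}|c_{ij}|u_j$. Define blocks, linear in $u$, by
$$B_0(u)=\sum_{j=0}^N\omega^ju_j,\qquad B_i(u)=\begin{pmatrix}a_i(u)&\delta\eta\,\ell_i(u)\\ \delta\eta\,\ell_i(u)&\eta^2\big(a_i(u)+u_i\big)\end{pmatrix}\quad(1\le i\le N).$$
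A last scalar block $B_{N+1}(u)$, called the *probe*, is either $u_N$ or $\frac32u_0$. With $W_i=\omega^i\delta^{-2}\eta^{-4}$, put
$$Y_0(u)=B_0(u)\oplus\bigoplus_{i=1}^{N+1}W_i^{1/q}B_i(u),\qquad Y(u)=Y_0(u)+\omega^{N+1}B_0(u)\,I.$$
Writing $e_0,\dots,e_N$ for the standard basis, set
$$\Phi(X)=\sum_{j=0}^N\omega^{-j/p}X_{jj}\,Y(e_j),\qquad X(u)=\operatorname{diag}\big(\omega^{j/p}u_j\big)_{j=0}^N.$$

Thus $\Phi(X(u))=Y(u)$, and the dimensions are $n=N+1$ and $m=2N+2$. For $u\ge0$ we have $a_i(u)\ge\delta|\ell_i(u)|$, so all the blocks are positive semidefinite. Hence every $Y(e_j)$ is positive definite, and $\Phi$ is completely positive and positively improving. Note also that $\Phi$ depends affinely on the coefficients $c_{i0}$.

The values of $T_\Phi$ are diagonal. So for positive $u$ with $u_0=1$, there is a unique positive vector $u'$ with $u'_0=1$ such that $T_\Phi(X(u))$ is a multiple of $X(u')$. The map $u\mapsto u'$ is the power step in these coordinates. Put
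$$Q=\{u:u_0=1,\ \tfrac12\le u_j\le K\text{ for all }j\},\qquad\sigma(z)=(1+z^2)^{1/(p-1)}.$$

**Lemma 3.2.** *Let $\varepsilon>0$. If first $\delta$, then $\eta$, and then $\omega$ are chosen small enough, then*
$$|u'_j-\sigma(\ell_j(u))|\le\varepsilon\qquad(u\in Q,\ 1\le j\le N).$$
*The choices do not depend on $N$, on the forms, or on the probe.*

*Proof.* Let $G_j=\omega^{-j}\operatorname{tr}\big(Y(u)^{q-1}Y(e_j)\big)$. The $j$th diagonal entry of $\Phi^*(Y(u)^{q-1})$ is $\omega^{j(p-1)/p}G_j$, so
$$u'_j=(G_j/G_0)^{1/(p-1)}.\tag{2}$$
In this proof, the constants in $O(\cdot)$ depend only on $q,K,\delta,\eta$.

The numbers $W_i^{1/q}$ decrease geometrically. Hence $Y_0(u)$, $Y(u)$ and all $Y_0(e_j)$ have trace $O(1)$. Since $Y(u)-Y_0(u)$ is a scalar matrix, $Y(u)^{q-1}-Y_0(u)^{q-1}$ has operator norm $O(\omega^{N+1})$. Also $Y(e_j)-Y_0(e_j)=\omega^{N+1+j}I$. As $j\le N$, replacing $Y$ by $Y_0$ changes $G_j$ by $O(\omega)$. Thus
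$$G_j=B_0(u)^{q-1}+\delta^{-2}\eta^{-4}\sum_{i=1}^{N+1}\omega^{i-j}\operatorname{tr}\big(B_i(u)^{q-1}B_i(e_j)\big)+O(\omega).$$

The first term is $1+O(\omega)$. In the sum, the terms with $i<j$ vanish, and those with $i>j$ add up to $O(\omega)$. For $j\ge1$ we have $B_j(e_j)=\operatorname{diag}(0,\eta^2)$. Consequently
$$G_0=1+O(\omega),\qquad G_j=1+\delta^{-2}\eta^{-2}\big(B_j(u)^{q-1}\big)_{22}+O(\omega)\quad(j\ge1).$$

By Lemma 3.1, the middle term tends uniformly to $a_j(u)^{q-3}\ell_j(u)^2$ as $\eta\downarrow0$. On $Q$ we have $1\le a_j\le1+\delta K^2$ and $|\ell_j|\le K^2$. Choosing $\delta$, $\eta$ and $\omega$ in this order makes $G_0$ uniformly as close to $1$, and $G_j$ as close to $1+\ell_j(u)^2$, as we wish. Now apply (2). ∎

A fixed point of $u\mapsto u'$ gives a maximizer, by Lemma 2.1. We need this maximizer to be stable.

**Lemma 3.3.** *The map $u\mapsto u'$ has at most one positive fixed point $u^*$. If $u^*\in Q$, then for all $u\in Q$ and $1\le j\le N$,*
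$$\|\Phi\|^q-f_\Phi(X(u))^q\ge c\,\omega^j(u_j-u_j^*)^2,$$
*where $c>0$ depends only on $p,q,K$.*

*Proof.* Let $\rho_k=\omega^ku_k^p/\sum_i\omega^iu_i^p$, and define $\rho^*$ from $u^*$ in the same way. Consider the function $g$ of Lemma 2.1 along the segment of diagonal matrices $\rho(s)=(1-s)\rho^*+s\rho$. Its maximum $\|\Phi\|^q$ is attained at $s=0$, and its value at $s=1$ is $f_\Phi(X(u))^q$.

The first block contributes $(1+\omega^{N+1})^q\psi(s)^q$, where
$$\psi(s)=\sum_k\omega^{k-k/p}\rho_k(s)^{1/p}.$$
The other blocks form a completely positive map, so their contribution is concave.

Let $\pi_k$ be the $k$th summand of $\psi$ divided by $\psi$, and let $\xi_k=(\rho_k-\rho_k^*)/\rho_k(s)$. Differentiating twice and using $q\le p$, we get
$$\begin{aligned}(\psi^q)''&=\frac{q\psi^q}{p^2}\Big((q-1)(\mathbb E_\pi\xi)^2-(p-1)\mathbb E_\pi\xi^2\Big)\\&\le-\frac{q(p-1)}{p^2}\,\psi^q\operatorname{Var}_\pi\xi\ \le\ -\frac{q(p-1)}{p^2}\,\psi^q\,\pi_0\pi_j(\xi_j-\xi_0)^2.\end{aligned}$$
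Here
$$\xi_j-\xi_0=\frac{\rho_0\rho_0^*\,\omega^j\big(u_j^p-(u_j^*)^p\big)}{\rho_0(s)\rho_j(s)}.$$
So $g$ is strictly concave along the segment whenever $u\ne u^*$. This proves uniqueness.

Now let $u,u^*\in Q$. Up to factors depending only on $p$ and $K$, both $\rho_k(s)$ and $\pi_k$ equal $\omega^k$, and $\psi$ equals $1$. Thus the second derivative of $g$ along the segment is at most $-2c\,\omega^j(u_j-u_j^*)^2$. Its first derivative at $s=0$ is at most zero. Integrating twice gives the inequality. ∎

We next choose the forms $\ell_i$. Let $h:[1,5]\to[1,2]$ be the piecewise linear function through the points
$$(1,2),\quad(\tfrac{13}4,2),\quad(\tfrac{41}{12},1),\quad(\tfrac{43}{12},2),\quad(\tfrac{15}4,1),\quad(5,1).$$
Its two flat parts will give a NAND gate. The zigzag between them will give oscillations.

**Definition 3.2.** A *program* of length $L$ is a list of instructions $y_v=h(s_v)$, for $v=1,\dots,L$. Each $s_v$ is either a constant in $[1,5]$ or a sum $y_{v_1}+y_{v_2}$ with $v_1,v_2<v$. The two indices may coincide.

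We use the following theorem of [11]. If a continuous function $\sigma$ is not a polynomial, then the functions $s\mapsto\sigma(\alpha s+\beta)$ span a dense subspace of the continuous functions on any compact interval. Our $\sigma$ is even, unbounded and $o(z^2)$, so it is not a polynomial. Approximating $\sqrt{h^{p-1}-1}$, we obtain dyadic rationals $\alpha_k,\beta_k,\gamma_k$, for $1\le k\le M$, such that
$$\Big|\sigma\Big(\sum_k\gamma_k\,\sigma(\alpha_ks+\beta_k)\Big)-h(s)\Big|\le\frac1{16}\qquad(1\le s\le5).$$

Say that $x\in\mathbb R^M$ *represents* $s\in[1,5]$ if $|x_k-\sigma(\alpha_ks+\beta_k)|\le\varepsilon$ for all $k$. By uniform continuity, we can fix $0<\varepsilon\le1/32$ so that
$$x\text{ represents }s\quad\text{and}\quad\Big|y-\sigma\Big(\sum_k\gamma_kx_k\Big)\Big|\le\varepsilon\quad\Longrightarrow\quad|y-h(s)|\le\tfrac18.\tag{3}$$
Fix $K\ge3$ larger than $\sum_k|\gamma_k|$, than every $5|\alpha_k|+|\beta_k|$, and than every $1+\sigma(5|\alpha_k|+|\beta_k|)$.

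Given a program, let $N=(M+1)L$. Name the coordinates $u_1,\dots,u_N$ in consecutive groups $x_{v,1},\dots,x_{v,M},y_v$, so that $u_N=y_L$. Attach the form $\alpha_ks_v+\beta_ku_0$ to $x_{v,k}$, reading a constant $s_v$ as that multiple of $u_0$. Attach the form $\sum_k\gamma_kx_{v,k}$ to $y_v$.

Definition 3.1 now gives two maps. Let $\Phi$ be the one with probe $u_N$, and $\Psi$ the one with probe $\frac32u_0$. Let $\Omega\subset Q$ be the set of vectors with $u_0=1$ in which every $y_v$ lies in $[\frac78,\frac{17}8]$ and every $x_v$ represents some number in $[1,5]$.

**Lemma 3.4.** *There are choices of $\delta,\eta,\omega$ and a constant $C_0$, depending only on $p,q$, such that the following holds for every program.*

1. *For each of $\Phi$ and $\Psi$, the step $u\mapsto u'$ preserves $\Omega$, and two steps satisfy $|y_v(u'')-h(s_v(u))|\le\frac18$ for $u\in\Omega$.*
2. *The two steps have fixed points $u^\Phi,u^\Psi\in\Omega$. At each of them, $|y_v-h(s_v)|\le\frac18$ for all $v$.*
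3. *If $y_L(u^\Psi)\ge\frac{15}8$, then $\|\Phi\|-\|\Psi\|\ge2^{-C_0L}$. If $y_L(u^\Psi)\le\frac98$, then $\|\Psi\|-\|\Phi\|\ge2^{-C_0L}$.*

*Proof.* Choose the parameters as in Lemma 3.2. We take them to be powers of $2$ whose exponents are divisible by the numerators of $p$ and $q$. Then all the scaling factors in Definition 3.1 are integer powers of $2$.

(1) Let $u\in\Omega$. By Lemma 3.2 and (3), each $y_v(u')$ is within $\frac18$ of a value of $h$. Also $s_v(u)\in[1,5]$, and by Lemma 3.2 the group $x_v(u')$ represents $s_v(u)$. So $u'\in\Omega$. One more application of Lemma 3.2 and (3) gives the estimate for $u''$.

(2) For $z\in[-\varepsilon,\varepsilon]^N$, define $u(z)$ recursively by $u_0=1$ and $u_i=\sigma(\ell_i(u))+z_i$. By (3) and induction on $v$, we have $u(z)\in\Omega$. By Lemma 3.2, the continuous map
$$z\longmapsto\big(u(z)'_i-\sigma(\ell_i(u(z)))\big)_{i=1}^N$$
sends the cube into itself. Brouwer's theorem gives a fixed point $z$, and then $u(z)'=u(z)$. The estimate follows from part (1).

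(3) The two maps differ only in their last block. With $\zeta=\omega^{N+1}B_0(u)$, we have
$$E(u):=f_\Phi(X(u))^q-f_\Psi(X(u))^q=\frac{\big(W_{N+1}^{1/q}u_N+\zeta\big)^q-\big(\tfrac32W_{N+1}^{1/q}+\zeta\big)^q}{\|X(u)\|_{S_p}^q}.$$
On $Q$, the denominator lies between $1$ and $2K^q$. Hence $|E|\le C_1\omega^{N+1}$ on $Q$, where $C_1$ does not depend on $\omega$ or $N$.

Both fixed points are maximizers, so
$$E(u^\Psi)\le\|\Phi\|^q-\|\Psi\|^q\le E(u^\Phi).\tag{4}$$
Lemma 3.3 and (4) give
$$c\,\omega^N(u_N^\Psi-u_N^\Phi)^2\le\|\Phi\|^q-\|\Psi\|^q-E(u^\Psi)\le2C_1\omega^{N+1}.$$
Decreasing $\omega$ if necessary, we get $|u_N^\Psi-u_N^\Phi|\le\frac18$.

If $u\in Q$ and $|u_N-\frac32|\ge\frac14$, then $E(u)$ has the sign of $u_N-\frac32$. Moreover $|E(u)|\ge\omega^{N+1}/(2(4K)^q)$, because $s\mapsto s^q$ is superadditive. In the first case of the lemma, apply this to the left side of (4). In the second case $u_N^\Phi\le\frac54$, and we apply it to the right side.

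Finally, both norms are bounded by a constant, since $\operatorname{tr}Y(u)=O(1)$ on $Q$. So the gap between their $q$th powers gives a gap of at least $2^{-C_0L}$ between the norms. ∎

Say that a function on $[1,2]$ has *$k$ crossings* if there are $k+1$ increasing points at which it is alternately at most $\frac98$ and at least $\frac{15}8$, starting with either.

**Lemma 3.5.** *Let $y:[1,2]\to[\frac78,\frac{17}8]$ be continuous with $k$ crossings. If $|\tilde y-h(2y)|\le\frac18$ everywhere, then $\tilde y$ has $3k$ crossings.*

*Proof.* We have $h(2y)=2$ where $y\le\frac98$, and $h(2y)=1$ where $y\ge\frac{15}8$. On the way from a point of the first kind to one of the second, $2y$ takes the value $\frac{41}{12}$ and later the value $\frac{43}{12}$. So $h(2y)$ takes the values $2,1,2,1$ in order. Apply this between each pair of consecutive points. ∎

**Theorem 3.1.** *Let $1<q\le p<\infty$ be rational, with $q>2$ or $p<2$.*

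1. *$\mathrm{Norm}_{p,q}$ is P-hard, even for positively improving maps. More precisely, from a NAND circuit with $L$ nodes and given inputs, one can construct in logarithmic space two such maps $\Phi,\Psi$ of dimensions $O(L)$. Their norms differ by at least $2^{-O(L)}$, and $\|\Phi\|>\|\Psi\|$ exactly when the circuit outputs true.*
2. *There is a constant $C$ such that for every $L\ge1$ there are dimensions $n,m\le CL$ with the following property. Suppose that an arithmetic circuit with sign tests computes the norm to within $2^{-CL}$ for all positively improving maps of these dimensions with entries of modulus at most $2^{CL}$. Then its depth is at least $\sqrt{2L}-3$. If it has no sign tests, its depth is at least $L-1$.*

*Proof.* If $p<2$, then $2<p^*\le q^*$, and by Lemma 2.1(1) we may pass to adjoints. So assume $2<q\le p$.

(1) Encode false by $1$ and true by $2$. For a true input take $s_v=2$, and for a false input take $s_v=4$. For a NAND gate with predecessors $v_1,v_2$, take $s_v=y_{v_1}+y_{v_2}$. We may assume that node $L$ is the output.

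We claim that at $u^\Psi$, every $y_v$ is within $\frac18$ of the code of its Boolean value. For inputs, this is Lemma 3.4(2). Suppose it holds for the predecessors of a gate. If both are true, then $s_v\ge\frac{15}4$ and $h(s_v)=1$. Otherwise $s_v\le\frac{13}4$ and $h(s_v)=2$. The claim follows by induction, and Lemma 3.4(3) gives the stated gap.

Each entry of $\Phi$ or $\Psi$ is a sum of boundedly many terms. Each term is a dyadic rational from a fixed finite set, multiplied by a power of $2$ whose exponent is an affine function of $N$ and the indices. So the maps can be written down in logarithmic space.

(2) For $t\in[1,2]$, consider the program
$$s_1=2t,\qquad s_v=2y_{v-1}\quad(2\le v\le L).\tag{5}$$
The parameter enters only through coefficients $c_{i0}$, so the maps $\Phi_t$ and $\Psi_t$ are affine in $t$. Their dimensions are $O(L)$, and their entries have modulus at most $2^{O(L)}$.

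The fixed point $u^{\Psi_t}$ is unique by Lemma 3.3. It lies in the compact set $Q$ and solves an equation that is continuous in $(t,u)$. Hence it is continuous in $t$.

The function $t\mapsto t$ has one crossing. By Lemmas 3.4(2) and 3.5, the function $t\mapsto y_L(u^{\Psi_t})$ has $3^L$ crossings. By Lemma 3.4(3), the difference $\|\Phi_t\|-\|\Psi_t\|$ alternates in sign at $3^L+1$ points, and has modulus at least $2^{-C_0L}$ at each of them.

Take $C\ge C_0+2$, large enough to cover the dimensions and the entries. Run the given circuit, of depth $D$, on $\Phi_t$ and on $\Psi_t$, and subtract. The resulting circuit has depth $D+1$ and the same signs at these points. Lemma 2.4 gives $3^L\le2^{(D+3)^2/2}$, and $3^L\le2^{D+1}$ if there are no sign tests. ∎

The same maps limit what can be proved in Hilbert's metric, already at constant accuracy.

**Corollary 3.1.** *Let $2<q\le p<\infty$ be rational.*

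1. *For every $L$ there is a positively improving map $\Psi$ of dimensions $O(L)$ such that*
$$\kappa(S_\Psi^{2k})\ge3^k/2\qquad(1\le k\le L).$$
*The step $S_\Psi$ has a unique positive definite fixed point $X_*$, and some $X$ satisfies $d(X,X_*)\le1$ and $d(S_\Psi^{2L}(X),X_*)\ge\frac14$.*
2. *Given a positively improving map whose power step has a unique positive definite fixed point $X_*$, it is P-hard to find $X\succ0$ with $d(X,X_*)\le\frac15$.*

*Proof.* (1) Use the program (5) with length $L+1$ and $s_1=2$. For $t\in[1,2]$, let $u(t)$ be $u^\Psi$ with its coordinate $y_1$ replaced by $t$. Then $u(t)\in\Omega$ and $d(X(u(t)),X_*)\le\ln\frac{16}7<1$.

By Lemmas 3.4(1) and 3.5, the coordinate $y_{k+1}$ of the $2k$th iterate of $u(t)$ has $3^k$ crossings. Some two consecutive points witnessing these crossings differ by at most $3^{-k}$. The corresponding starting matrices are at distance at most $3^{-k}$, while their $2k$th iterates are at distance at least $\ln\frac53>\frac12$. This bounds $\kappa$. For $k=L$, one of the two iterates must be at distance at least $\frac14$ from $X_*$.

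(2) Use the map $\Psi$ from Theorem 3.1(1). If $d(X,X_*)\le\frac15$, then $\omega^{-N/p}X_{NN}/X_{00}$ is within a factor $e^{1/5}$ of $y_L(u^\Psi)$. Since $\frac98e^{1/5}<\frac32<\frac{15}8e^{-1/5}$, comparing this number with $\frac32$ evaluates the circuit. ∎

In particular $\kappa(S_\Psi)>1$, however large $p$ is. This does not contradict the conditional Theorem 3.1 of [16], and it does not rule out eventual convergence. For a positive matrix with $q<p$, on the other hand, distance $1$ falls below $\frac14$ in a number of steps that depends only on $p$ and $q$.

It remains to show that the range of exponents in Theorem 3.1 is exact, and that for $q<p$ the theorem has no analogue for matrices.

**Theorem 3.2.** *Let $1<q\le p<\infty$ be rational.*

1. *If $q\le2\le p$, then $\mathrm{Norm}_{p,q}$ is in NC.*
2. *If $q<p$, the corresponding problem for the $p\to q$ norm of a nonnegative matrix is in NC.*

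*In both cases, if $q<p$, there are also arithmetic circuits without sign tests, of size $L^{O(1)}$ and depth $(\log L)^{O(1)}$, that compute the norm to within $2^{-L}$ for all inputs of given dimensions at most $L$ with entries of modulus at most $2^L$.*

*Proof.* If $p=q=2$, then $\|\Phi\|^2$ is the largest root of the characteristic polynomial of $\Phi^*\Phi$ on $H^n$. This polynomial has rational coefficients and only real roots. The roots of such a polynomial can be found to polynomially many bits in NC [1].

Now let $q\le2\le p$ and $q<p$, so that $\theta<1$. In the Boolean model, let $L$ be the input length, and round every iterate to a Hermitian matrix with $O(L)$ bits per entry.

*Regularization.* Replace $\Phi(X)$ by $\Phi(X)+2^{-4L}(\operatorname{tr}X)I$. This changes the norm by at most $2^{-4L}nm\le2^{-2L}$. The new map is positively improving, and $\Phi(I)$ and $\Phi^*(I)$ are moderate.

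By the Löwner–Heinz inequality, each of the four maps composing $T=T_\Phi$ preserves order. Each is also homogeneous of degree at most $1$. So none of them increases relative errors in the order $\preceq$. By Lemma 2.3, we can therefore evaluate $T$ fast on moderate matrices, to within $2^{-CL}$ for any fixed $C$.

*Power steps.* Thompson's metric
$$d_T(X,Y)=\min\{s\ge0:e^{-s}Y\preceq X\preceq e^sY\}$$
is complete on $H^n_{++}$. The map $T$ preserves order and is homogeneous of degree $\theta$, so it contracts $d_T$ by the factor $\theta$. Its fixed point $X_*$ satisfies
$$d_T(I,X_*)\le\frac{d_T(I,T(I))}{1-\theta}=O(L).$$
Starting from $I$, after $k$ steps with error at most $\xi$ each, the distance to $X_*$ is at most $O(\theta^kL)+\xi/(1-\theta)$. All the iterates are thus moderate, and $O(\log L)$ steps bring us within any prescribed constant distance of $X_*$.

*Newton steps.* Let $\|H\|_*$ be the operator norm of $X_*^{-1/2}HX_*^{-1/2}$. This norm is used only in the analysis. It agrees with the usual norms up to factors $2^{O(L)}$. Lemma 2.2 gives $\|DT(X_*)\|_*\le\theta$ for the induced norm.

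On the ball $\|X-X_*\|_*\le\frac12$, we have $X_*\preceq2X$ and $T(X)\preceq\frac32X_*$. Hence Lemma 2.2 also gives $\|D^2T(X)[H,H]\|_*\le24\|H\|_*^2$. By polarization, $DT$ is $48$-Lipschitz on this ball.

Put $r=(1-\theta)/192$, and suppose that $e=\|X-X_*\|_*\le r$. Then $\mathrm{Id}-DT(X)$ has an inverse of norm at most $2/(1-\theta)$. The Newton step
$$X^+=X+(\mathrm{Id}-DT(X))^{-1}\big(T(X)-X\big)$$
satisfies
$$X^+-X_*=(\mathrm{Id}-DT(X))^{-1}\big(T(X)+DT(X)[X_*-X]-T(X_*)\big).$$
Therefore $\|X^+-X_*\|_*\le48e^2/(1-\theta)=e^2/(4r)$.

To compute this step, take difference quotients of $T$ along the standard basis of $H^n$, in parallel. Use an increment $\tau$ and values of $T$ accurate to $\tau^2$. This gives $DT(X)$, and hence $X^+$, to within $2^{O(L)}\tau$. Taking $\tau=2^{-C'L}$ with $C'$ large, we can compute the step fast with error at most $\xi=2^{-CL}$, for any fixed $C$.

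The new error is at most $\max(e^2/(2r),\,2\xi)$. So the quantity $e/(2r)\le\frac12$ is at least squared at each step, until $e\le2\xi$. This takes $O(\log L)$ steps, and the error stays below $2\xi$ afterwards.

*The norm.* Multiply the equation $\Phi^*(\Phi(X_*)^{q-1})=X_*^{p-1}$ by $X_*$ and take traces. This gives $\operatorname{tr}(\Phi(X_*)^q)=\operatorname{tr}X_*^p$. By Lemma 2.1,
$$\|\Phi\|=\big(\operatorname{tr}(\Phi(X_*)^q)\big)^{1/q-1/p}.$$
Substituting the last iterate for $X_*$ changes this value by a factor $1+O(\xi)$. Since $\|\Phi\|\le2^{O(L)}$, a large enough $C$ and Lemma 2.3 give the required accuracy. In total we have used $O(\log L)$ fast steps.

*Matrices.* Add $2^{-4L}$ to every entry of $A$, and use
$$T(x)=\big(A^{\mathsf T}(Ax)^{q-1}\big)^{1/(p-1)}$$
with entrywise powers and entrywise order. Every positive power preserves this order, so $T$ contracts Thompson's metric by $\theta$ for all $q<p$. Intermediate relative errors grow by at most a constant factor.

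For $|z|\le y$, the first two derivatives of $y^a$ in direction $z$ are bounded by $ay^a$ and $a|a-1|y^a$. So for $|z|\le x$ the chain rule gives
$$|DT(x)[z]|\le\theta\,T(x),\qquad|D^2T(x)[z,z]|\le C_{p,q}\,T(x).$$
The positive fixed point is a maximizer, by Lemma 2.1 applied to $X\mapsto\operatorname{diag}\big(A(X_{jj})_j\big)$. The argument above now applies with different constants. ∎
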